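\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On the Optimal Discretization Error in Extreme Quantile Estimation for Pareto-Type Functional Data with a Varying Tail Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We study how many point evaluations per curve are needed to estimate an extreme quantile of the $L^p$-norm, $1\le p<\infty$, of a random function on $[0,1]^d$. The function is a Pareto process up to a polynomially decaying remainder. Its extreme value index is an unknown smooth positive function of the location, and its shape is a positive process whose logarithm has a light-tailed $H$-H\"older norm. Each of $n$ independent curves may be evaluated at $m$ freely chosen points, and the exceedance probability satisfies $q\le 1/n$ and $\ln(1/q)=n^{o(1)}$. For a bounded H\"older norm and $m\to\infty$, we prove that the minimax relative error is $n^{-r+o(1)}+m^{-(H/d+o(1))m}$, where the first term is the error for fully observed curves. The critical number of points is thus $(rd/H)\ln n/\ln\ln n$, whereas a fixed grid needs a power of $n$. We also locate the transition for classes with unbounded H\"older norms, which contain log-Gaussian shapes. The lower bounds cover all adaptive randomized designs. The estimator is explicit, and an undersmoothed version is asymptotically normal. Finally, every estimator based only on the exact norms is polynomially slower in the worst case.

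\medskip
\noindent\textbf{Keywords:} Discretization error, Extreme quantile estimation, Functional data analysis, Minimax rate, Pareto process

\smallskip
\noindent\textbf{AMS subject classification:} 62G32, 62R10, 62C20, 65C05

\section{Introduction}

Total rainfall over a catchment and the energy of a wind field are given by norms of heavy-tailed random functions. Risk assessment asks for quantiles of these norms beyond the range of the sample, although each function can be evaluated at only finitely many points. In this article, we determine how many points are needed.

The question was raised by Pere, Avelin, Garino, Ilmonen and Viitasaari \cite{pere}. They approximate the norms of $n$ curves by Riemann sums or Monte Carlo averages over $m$ points and apply the Hill and Weissman estimators \cite{hill,weissman} to the approximations. They show that the usual limit theorems survive if every approximation error is small enough. For a product $\cR Z(t)$ of a heavy-tailed variable and an $H$-H\"older process on $[0,1]$, their condition for Riemann sums reads $m\gg k^{(\gamma+1/2)/H}$, and their Monte Carlo condition reads $m\gg nk^{p+2p\gamma}$. Here $k$ is the number of upper order statistics and $\gamma$ is the extreme value index. Related conditions for negligible errors are given in \cite{morozov,pere2}, and marginal and dependence parameters of discretely sampled processes are treated in \cite{dht}. Polynomially many points per curve are also the usual requirement in the sparse-to-dense transitions of functional data analysis \cite{caiyuan,yanyao}.

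This approach has two limitations. First, it asks that each norm be accurate, although only the distribution of the norms is of interest. Second, it takes the exact norms as the benchmark. In functional extreme value theory the index is a function $\gamma(t)$ of the location \cite{dehaan,fdh}. When this function varies, the tail of the norm can carry a logarithmic factor, and the second-order condition behind the quantile results of \cite{pere} then fails. The estimators for integrals of processes in \cite{fondeville,fdhz} assume a constant index.

We address both points for Pareto-type functions $Y(t)=\cR^{\gamma(t)}(Z(t)+\Xi(t))$ on $[0,1]^d$. Here $\cR$ is standard Pareto, $\gamma$ is smooth and positive, $Z>0$ is independent of $\cR$, and $\Xi=O(\cR^{-\beta})$. We assume that $p<\infty$, that the evaluation points can be chosen, and that the exceedance probability satisfies $q\le1/n$ and $\ln(1/q)=n^{o(1)}$. Suppose first that the $H$-H\"older norm of $\ln Z$ is bounded. Theorem \ref{thm:main} shows that, for $m\to\infty$, the minimax relative error is
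\[
n^{-r+o(1)}+m^{-(H/d+o(1))m},\qquad r=\frac{\beta}{1+2\beta}.
\]
The unavoidable discretization error is therefore, to first order in the exponent, the $m$th power of the Riemann sum error $m^{-H/d}$. The rate for fully observed curves is reached at $m\sim(rd/H)\ln n/\ln\ln n$, and no adaptive or randomized design reaches it with a smaller constant. The theorem also covers H\"older norms with Weibull tails lighter than exponential, for which the critical number remains polylogarithmic. Theorem \ref{thm:norm} shows that, in the same model, the exact norms lead to a polynomially slower minimax rate. A few well-placed values of each curve are thus worth more than its exact norm.

Our estimator combines several known ideas. Moving observations to a more extreme level by marginal rescaling goes back to \cite{sinha}; see also \cite{dreesdehaan,fdh}. Smooth functions of a mean are estimated through Taylor series in \cite{blanchet}, and other bias corrections for nested simulation appear in \cite{giles,gordy}. We also use the Gaussian-regularized sinc kernel \cite{qian}, monotone rearrangement \cite{cfg}, and the comparison of order statistics from \cite{pere}. What connects them here is that the Pareto factor makes the relevant tail function holomorphic on a disc of fixed size, whatever the law of $Z$. This allows a correction whose order grows like $m$. The lower bound $n^{-r}$ is essentially that of Hall and Welsh \cite{hallwelsh}. The lower bound in $m$ uses bump functions, as in \cite{novak}, with a parity form of the moment matching method \cite{lns}. Theorem \ref{thm:norm} exploits the instability of analytic extrapolation, see, e.g., \cite{demanet}.

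Section \ref{sec:general} introduces the model and states the minimax results. Section \ref{sec:est} constructs the estimator and gives its rate and limit distribution. The proofs are collected in the appendices.

\section{General framework}
\label{sec:general}

Fix $d\in\mathbb N$, $p\in[1,\infty)$, $H\in(0,1]$, $\tau\in[0,1)$, $\beta>0$ and $M\ge1+\beta$. For a function $f$ on $[0,1]^d$, let $\|f\|_p$ be its $L^p$-norm, let $\|f\|_\infty=\sup_t|f(t)|$, and let
\[
\|f\|_{C^H}=\|f\|_\infty+\sup_{s\ne t}\frac{|f(t)-f(s)|}{|t-s|^H}.
\]

\begin{definition}[Pareto-type random function]\label{def:model}
The class $\cP$ consists of the laws of the random functions
\[
Y(t)=\cR^{\gamma(t)}\bigl(Z(t)+\Xi(t)\bigr),\qquad t\in[0,1]^d,
\]
with the following properties.
\begin{enumerate}
\item The function $\gamma$ is deterministic, $1/M\le\gamma\le M$, and its partial derivatives up to order $d+1$ are continuous and bounded by $M$.
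\item We have $\PP(\cR>x)=1/x$ for $x\ge1$. The process $Z$ is positive and independent of $\cR$, and $V=\|\ln Z\|_{C^H}$ satisfies
\begin{equation}\label{eq:V}
\PP(V>Mx^\tau)\le e^{-x},\qquad x\ge1.
\end{equation}
\item The process $\Xi$ is jointly measurable and $\|\Xi\|_\infty\le M\cR^{-\beta}$.
\end{enumerate}
\end{definition}

For $\tau=0$, Condition \eqref{eq:V} means that $V\le M$ almost surely. The remainder $\Xi$ need not be continuous, and it may depend on $(\cR,Z)$ in any way.

Let $Y_1,\ldots,Y_n$ be i.i.d.\ copies of $Y$. The target is
\[
x_q=\inf\{x:\PP(\|Y\|_p>x)\le q\}.
\]
Throughout the article, $q=q_n$ satisfies
\begin{equation}\label{eq:q}
q\le1/n\quad\text{and}\quad\ln(1/q)=n^{o(1)}.
\end{equation}

\begin{definition}[Minimax error]
An $m$-point procedure repeatedly selects a pair $(i,t)$ and observes $Y_i(t)$, using each index $i$ at most $m$ times. Each selection may depend on all earlier observations and on auxiliary randomness. The procedure then outputs $\hat x_q>0$. We denote by $\Err_n(m)$ the infimum of all $x>0$ for which some $m$-point procedure satisfies
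\[
\sup_{\cP}\PP\bigl(|\ln(\hat x_q/x_q)|>x\bigr)\le\tfrac14 .
\]
We define $\Err_n^{\rm full}$ and $\Err_n^{\rm norm}$ in the same way for possibly randomized estimators based on $(Y_i)_{i\le n}$ and on $(\|Y_i\|_p)_{i\le n}$, respectively.
\end{definition}

The rates are governed by the exponents
\[
r=\frac{\beta}{1+2\beta}\quad\text{and}\quad\theta=\frac Hd-\tau .
\]
An equality containing $o(1)$ terms stands for an upper and a lower bound of the given form.

\begin{theorem}\label{thm:main}
Consider the class $\cP$, assume \eqref{eq:q}, and let $m=m_n$. Then, as $n\to\infty$, we have:
\begin{enumerate}
\item $\Err_n^{\rm full}=n^{-r+o(1)}$.
\item If $\theta>0$ and $m\to\infty$, then
\[
\Err_n(m)=n^{-r+o(1)}+m^{-(\theta+o(1))m}.
\]
In particular, if $m\sim\lambda\ln n/\ln\ln n$ with $\lambda>0$, then $\Err_n(m)=n^{-\min(r,\lambda\theta)+o(1)}$.
\item Let $\theta\le0$ and fix $\varepsilon>0$. If $m\ge(\ln n)^{\tau d/H+\varepsilon}$, then $\Err_n(m)=n^{-r+o(1)}$. If $m\le(\ln n)^{\tau d/H-\varepsilon}$, then $\Err_n(m)\ge n^{-o(1)}$.
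\item If $m$ is bounded, then $\liminf_n\Err_n(m)>0$.
\end{enumerate}
\end{theorem}

The critical number of points is thus $(r/\theta)\ln n/\ln\ln n$ if $\theta>0$, and $(\ln n)^{\tau d/H+o(1)}$ if $\theta\le0$. The next result shows that reducing the curves to their norms loses a power of $n$, even without any approximation error.

\begin{theorem}\label{thm:norm}
Consider the class $\cP$ and assume \eqref{eq:q}. Set $r_0=r(1-2r)$ if $r\le1/4$ and $r_0=1/8$ otherwise, so that $r_0<r$. There is $c>0$ such that, for all large $n$,
\[
\Err_n^{\rm norm}\ge c\,(\ln n)^{-3}\,n^{-r_0\ln n/\ln(1/q)}.
\]
\end{theorem}

For $q=n^{-a}$, $a\ge1$, the exponent attainable from the exact norms is therefore at most $r_0/a$. The exponent $r$ in Theorem \ref{thm:main} does not depend on $a$.

\begin{remark}\label{rem:lower}
The lower bounds in terms of $m$ already hold when $\Xi=0$ and $\gamma$ is a known constant such that $a=1/(p\gamma)$ is not an integer. Integers have to be excluded from the construction for a reason. In this submodel $x_q$ is determined, to first order, by $\EE\|Z\|_p^{ap}$. For integer $a$ this moment equals $\EE\prod_{l\le a}Z(T_l)^p$ with independent uniform $T_l$, so $a$ points per curve identify it.
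\end{remark}

\begin{remark}\label{rem:grid}
If all curves are evaluated at the same $m$ deterministic points, then the minimax error is at least $cm^{-H/d}$ for some $c>0$; see Appendix \ref{app:lower}. On a fixed grid, a power of $n$ points is thus necessary for any polynomial rate.
\end{remark}

\begin{remark}
The class $\cP$ neither contains nor is contained in the setting of the quantile results of \cite{pere}. We allow a varying index. On the other hand, we require an approximate product structure and a positive shape $Z$, and we do not treat $p=\infty$. Note also that $m$ is a cap for each curve. Our lower bounds do not concern the average number of evaluations.
\end{remark}

\begin{example}
A generalized Pareto process \cite{fdh} has the form $\mu+\sigma((\cR\Theta)^\gamma-1)/\gamma$, where $\mu$ and $\sigma>0$ are continuous functions and $\Theta$ is independent of $\cR$. It corresponds to $Z=\sigma\Theta^\gamma/\gamma$ and $\Xi=\cR^{-\gamma}(\mu-\sigma/\gamma)$. If $\gamma$ is smooth and positive and $Z$ satisfies \eqref{eq:V}, then its law belongs to $\cP$ with $\beta=\min\gamma$ and $M$ large. If $\ln Z$ is Gaussian with $H$-H\"older paths, as in models of Brown--Resnick type, then \eqref{eq:V} holds with $\tau=1/2$ and $M$ large by Fernique's theorem.
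\end{example}

\begin{example}
Let $d=1$ and $Y(t)=\cR^{2-t}$. Then $x_q\sim q^{-2}(p\ln(1/q))^{-1/p}$. Because of the logarithmic factor, the norm satisfies no second-order condition with $\rho<0$. Nevertheless, the law of $Y$ belongs to $\cP$ for every $\beta$, provided that $M\ge2$.
\end{example}

\section{Estimation from point evaluations}
\label{sec:est}

Write
\[
N=\ln n,\qquad L=\ln(1/q),\qquad \ell=\frac{N}{1+2\beta},
\]
so that $e^{-\beta\ell}=n^{-r}$ and $ne^{-\ell}=n^{2r}$. Multiplying a curve by $e^{(L-\ell)\gamma(t)}$ moves it from the probability level $e^{-\ell}$ to the level $q$. We therefore estimate $\gamma$ from one half of the sample, and an intermediate quantile of $\|e^{(L-\ell)\hat\gamma}Y\|_p$ from the other half. The construction uses $\beta$, but not $H$, $\tau$ or $M$.

\subsection{Estimation of the index function}

Let $k=n^\kappa$ with a fixed $\kappa\in(0,2r]$. Divide $[0,1]^d$ into $\lceil k^{1/(2d+1)}\rceil^d$ equal cubes, and place in the interior of each cube a rescaled copy of one fixed tensor grid of $(d+1)^d$ nodes. Denote all the nodes by $t_1,\ldots,t_J$, so that $J\asymp k^{d/(2d+1)}$. Let $\phi_1,\ldots,\phi_J$ be the basis functions of cube-wise Lagrange interpolation of degree $d$ in each coordinate. Scaling and Taylor's theorem give
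\begin{equation}\label{eq:interp}
\begin{gathered}
\sum_b\phi_b=1,\qquad\sum_b|\phi_b|\le C,\qquad\int|\phi_b|\dd t\le\frac CJ,\\
\Bigl\|\gamma-\sum_b\gamma(t_b)\phi_b\Bigr\|_\infty\le Ck^{-\frac{d+1}{2d+1}}.
\end{gathered}
\end{equation}
Assign to each node its own group of $n_1=\lfloor n/(2J)\rfloor$ curves, and evaluate these curves at that node only. Let $\hat\gamma_b$ be the Hill estimator computed from the values $|Y_i(t_b)|$ with $j=\lceil k/J\rceil$ upper order statistics, and set $\hat\gamma_b=1$ if it is undefined. Put $\hat\gamma=\sum_b\hat\gamma_b\phi_b$.

\subsection{Corrected Riemann sums}

For each of the remaining $n_2\ge n/2$ curves, define
\[
W_i(t)=|Y_i(t)|^pe^{-p\ell\hat\gamma(t)},\qquad \mu_i=\int W_i\dd\nu,
\]
where $\nu(\mathrm dt)=S^{-1}e^{pL\hat\gamma(t)}\dd t$ and $S=\int e^{pL\hat\gamma(t)}\dd t$. Then $S\mu_i=\|e^{(L-\ell)\hat\gamma}Y_i\|_p^p$. Set
\[
u=\min(m,N),\quad\omega=u\ln^2u,\quad\varrho=(\ln u)^{-3},\quad m_0=\lfloor(m/\ln u)^{1/d}\rfloor^d,\quad m_1=m-m_0.
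\]
Divide $[0,1]^d$ into $m_0$ equal cubes and let $[t]$ be the center of the cube containing $t$. The first $m_0$ evaluations of $Y_i$ give the Riemann sum
\[
\tilde\mu_i=\int W_i([t])\,\nu(\mathrm dt).
\]
The other $m_1$ evaluations are made at points $T_{i1},\ldots,T_{im_1}$ drawn independently from the probability measure $\tilde\mu_i^{-1}W_i([t])\,\nu(\mathrm dt)$. Let $\Delta_{il}$ be the number
\[
\frac{W_i(T_{il})}{W_i([T_{il}])}-1,
\]
clipped to the interval $[-\varrho/2,\varrho/2]$. If $W_i>0$ and the clipping is never active, then $\Delta_{i1}\cdots\Delta_{il}$ is conditionally unbiased for $(\mu_i/\tilde\mu_i-1)^l$.

We smooth the indicator of exceedance with the entire functions
\[
K(x)=\frac{\sin(\omega x)}{\pi x}e^{-\omega x^2},\qquad\psi(x)=\frac12+\int_0^xK(w)\dd w,
\]
and we define coefficients $c_l(x)$ by
\[
\psi\bigl(x+\log(1+z)\bigr)=\sum_{l\ge0}c_l(x)z^l,\qquad|z|<1 .
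\]
For $|y|\le\ln u$, put
\[
I_i(y)=
\begin{cases}
\sum_{l=0}^{m_1}c_l(\ln\tilde\mu_i-y)\,\Delta_{i1}\cdots\Delta_{il},&|\ln\tilde\mu_i-y|\le2,\\
\one\{\ln\tilde\mu_i>y\},&\text{otherwise}.
\end{cases}
\]
If $\tilde\mu_i=0$, no random points are drawn and $I_i(y)=0$. Finally, let
\begin{equation}\label{eq:est}
\hat G(y)=\frac{e^\ell}{n_2}\sum_iI_i(y),\quad
\hat y=-\ln u+\int_{-\ln u}^{\ln u}\one\{\hat G(y)>1\}\dd y,\quad
\hat x_q=(Se^{\hat y})^{1/p}.
\end{equation}
This is an $m$-point procedure.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:q} and let $\hat x_q$ be given by \eqref{eq:est}. Suppose either that $\theta>0$ and $m\to\infty$, or that $\theta\le0$ and $m\ge(\ln n)^{\tau d/H+\varepsilon_0}$ for some $\varepsilon_0>0$. Then, as $n\to\infty$, we have:
\begin{enumerate}
\item If $\kappa=2r$, then for every $\varepsilon>0$,
\[
\sup_{\cP}\PP\Bigl(|\ln(\hat x_q/x_q)|>n^{-r+\varepsilon}+\one\{\theta>0\}\,m^{-(\theta-\varepsilon)m}\Bigr)\to0.
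\]
\item Let $\kappa<2r$. If $\theta>0$, assume further that $m\ge(1+\varepsilon)\ln k/(2\theta\ln\ln k)$ for some $\varepsilon>0$. Then for every law in $\cP$ there is a deterministic sequence $\sigma_n=k^{-1/2+o(1)}$ such that
\[
\frac1{\sigma_n}\left(\frac{\hat x_q}{x_q}-1\right)\stackrel{d}{\to}N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The sequence $\sigma_n$ is given in \eqref{eq:sigma}. It need not be estimated: by Part 2, computing $\ln\hat x_q$ on a fixed number of disjoint subsamples of equal size gives an asymptotically exact Student interval for $\ln x_q$. The tuning parameters above are chosen to keep the proof short. We have not optimized the factors $n^{o(1)}$, and we make no claim about small samples.
\end{remark}

\appendix
\section*{Appendices}

Appendix \ref{app:aux} contains three lemmas. Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}, and Theorems \ref{thm:main} and \ref{thm:norm} are proved in Appendix \ref{app:lower}. Throughout, $n$ is large and $E=\ln\cR$ is standard exponential. The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters, and not on $n$, $m$ or the law in $\cP$.

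\section{Auxiliary results}
\label{app:aux}

Set $\varrho_0=1/(64M^4)$.

\begin{lemma}\label{lem:kernel}
If $F$ is holomorphic on $|z|<2\varrho_0$, then
\[
\Bigl|\int_{-\varrho_0}^{\varrho_0}K(w)F(w)\dd w-F(0)\Bigr|\le e^{-\omega\varrho_0^2}\max_{|z|=\varrho_0}|F(z)|.
\]
\end{lemma}

\begin{proof}
Deform the segment to the lower semicircle of radius $\varrho_0$, and write $\sin(\omega z)=(e^{i\omega z}-e^{-i\omega z})/(2i)$. Move the integral containing $e^{i\omega z}$ to the upper semicircle. The pole at zero contributes $F(0)$. On the respective semicircles, with $b=|\operatorname{Im}z|\le1/2$, we have
\[
|e^{\pm i\omega z-\omega z^2}|=e^{-\omega(b+\varrho_0^2-2b^2)}\le e^{-\omega\varrho_0^2}.
\]
Hence each remaining integral is at most half of the claimed bound.
\end{proof}

\begin{lemma}\label{lem:root}
Let $\nu_0$ be a probability measure on $[0,1]^d$ and let $1/M\le\gamma\le M$. For a bounded measurable real function $f$, let $s(f)$ be the unique real number for which $\pi_f=e^{ps(f)\gamma+f}\nu_0$ is a probability measure. Then $s(f)$ is non-increasing in $f$ and $|s(f)|\le M\|f\|_\infty/p$. If $h$ is real and $\|h\|_\infty\le1$, then $\zeta\mapsto s(f+\zeta h)-s(f)$ extends holomorphically to $|\zeta|<2\varrho_0$. The extension is bounded by one, and its derivative at zero is
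\[
-\frac{\int h\dd\pi_f}{p\int\gamma\dd\pi_f}.
\]
\end{lemma}

\begin{proof}
The first two claims follow from $\gamma\ge1/M$. For the rest, consider
\[
F(w,\zeta)=\int e^{pw\gamma+\zeta h}\dd\pi_f-1,
\]
and let $w_0=1/(8pM^3)$. We use $|e^z-1-z|\le|z|^2$ for $|z|\le1$. For $|w|=w_0$ and $|\zeta|<2\varrho_0$ this gives
\[
\Bigl|F(w,\zeta)-pw\int\gamma\dd\pi_f\Bigr|\le2\varrho_0+(pMw_0+2\varrho_0)^2<\frac1{8M^4}\le\Bigl|pw\int\gamma\dd\pi_f\Bigr|.
\]
By Rouch\'e's theorem, $F(\cdot,\zeta)$ has exactly one zero $w(\zeta)$ in $|w|<w_0$. It is simple, and hence holomorphic in $\zeta$. For real $\zeta$ it is real by conjugation symmetry, so it equals $s(f+\zeta h)-s(f)$. Implicit differentiation gives the derivative.
\end{proof}

\begin{lemma}\label{lem:hellinger}
Let $\Lambda\in C^2(\mathbb R)$ satisfy $c\le\Lambda'\le C$ and $|\Lambda''|\le C$. Let $h=h_n\in C^1[0,\infty)$ satisfy $h(0)=0$,
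\[
\sup_s\bigl(|h(s)|+|h'(s)|\bigr)\to0\quad\text{and}\quad n\int_0^\infty\bigl(h(s)^2+h'(s)^2\bigr)e^{-s}\dd s\to0 .
\]
Then the total variation distance between samples of size $n$ from $\Lambda(E)$ and from $\Lambda(E)+h(E)$ tends to zero.
\end{lemma}

\begin{proof}
Let $\sigma=\Lambda^{-1}\circ(\Lambda+h)$. Then $\sigma(0)=0$ and $|\sigma(s)-s|+|\sigma'(s)-1|\le C(|h(s)|+|h'(s)|)$. Thus $\sigma$ is an increasing bijection of $[0,\infty)$. The squared Hellinger distance between the laws of $E$ and $\sigma(E)$ is
\[
\int_0^\infty\Bigl(1-\sqrt{\sigma'(s)e^{s-\sigma(s)}}\Bigr)^2e^{-s}\dd s\le C\int_0^\infty(h^2+h'^2)e^{-s}\dd s=o(1/n).
\]
The claim follows since the squared Hellinger distance is subadditive over products.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We write $\tilde O(b)$ for a quantity bounded in absolute value by $n^{o(1)}b$, where the $o(1)$ term is deterministic and uniform over $\cP$. The symbol $e_n$ stands for a deterministic bound of the form
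\[
e_n=n^{-r+o(1)}+\one\{\theta>0\}\,m^{-(\theta-o(1))m},
\]
whose $o(1)$ terms may change from line to line. Let $Y^0=\cR^\gamma Z$ be the curve without the remainder.

Since $\tau<1$, Condition \eqref{eq:V} gives $\EE e^{aV}\le C_a$ for every $a>0$. Put $\bar v=N/\ln N$, so that $e^{C\bar v}=n^{o(1)}$. By \eqref{eq:V} and the Cauchy--Schwarz inequality, for every fixed $a\ge0$ and all large $n$,
\begin{equation}\label{eq:trunc}
\EE\bigl(e^{aV}\one\{V>\bar v\}\bigr)\le n^{-10}.
\end{equation}
Let $\PP'$ and $\EE'$ refer to the model in which every curve is conditioned on $V\le\bar v$. Under $\PP'$, the variable $\cR$ is still standard Pareto and independent of $Z$. The laws of the two samples differ by at most $n^{-9}$ in total variation. We may therefore analyze the estimator under $\PP'$, while $x_q$ keeps its original meaning.

\paragraph{Step 1: the index function.}
Fix a node and write $\gamma_b=\gamma(t_b)$, $X=|Y(t_b)|$ and $X^0=Y^0(t_b)$. By the Chernoff bound, with probability at least $1-e^{-cj}$, more than $j$ of the $n_1$ curves at this node satisfy $\cR\ge n_1/(4j)\ge cn/k$. For these curves, $X^0\ge x_*:=(cn/k)^{\gamma_b}e^{-\bar v}$.

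Let $R_*=e^{-3M\bar v}n/k$. If $\cR\ge R_*$, then
\[
|X/X^0-1|\le Me^{\bar v}R_*^{-\beta}=\tilde O(n^{-r}),
\]
because $k/n\le e^{-\ell}$. If $\cR<R_*$, then both $X$ and $X^0$ are at most $R_*^{\gamma_b}(e^{\bar v}+M)<x_*/2$. Order statistics are monotone in the observations. Hence the $j+1$ largest order statistics of the two samples agree up to factors $1+\tilde O(n^{-r})$, and the two Hill estimators differ by $\tilde O(n^{-r})$.

The variable $X^0$ has a continuous distribution, and $\PP'(X^0>x)$ is proportional to $x^{-1/\gamma_b}$ for $x\ge e^{\bar v}$. Moreover, $x_*>e^{\bar v}$. By the probability integral transform and R\'enyi's representation, the Hill estimator based on $X^0$ equals $\gamma_b(1+\xi_b)$ on the above event, where $1+\xi_b$ is distributed as the mean of $j$ independent standard exponential variables. The variables $\xi_1,\ldots,\xi_J$ are independent. By Bernstein's inequality, $\max_b|\xi_b|\le N/\sqrt j$ with probability tending to one.

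Let $g=\hat\gamma-\gamma$ and $\eta_n=k^{-(d+1)/(2d+1)}+n^{-r}$, and note that $1/j\le C\eta_n$. A union bound over the nodes and \eqref{eq:interp} show that, with probability tending to one uniformly over $\cP$,
\begin{equation}\label{eq:g}
\Bigl\|g-\sum_b\gamma_b\xi_b\phi_b\Bigr\|_\infty=\tilde O(\eta_n),\qquad\|g\|_\infty^2=\tilde O(\eta_n).
\end{equation}
By \eqref{eq:q}, this also gives $L\|g\|_\infty\le n^{-c}$.

\paragraph{Step 2: the tail function.}
Let $S_0=\int e^{pL\gamma}\dd t$, and apply Lemma \ref{lem:root} with $\nu_0(\mathrm dt)=S_0^{-1}e^{pL\gamma(t)}\dd t$. Define
\[
s_Z(f)=s(f+p\ln Z),\qquad\Gamma(f)=\EE'e^{-s_Z(f)}.
\]
Then $|s_Z(f)|\le M(V+\|f\|_\infty)$, so that $c\le\Gamma(0)\le C$, and $\Gamma$ is non-decreasing in $f$. For $\|h\|_\infty\le1$, the function $\zeta\mapsto\Gamma(f+\zeta h)$ extends holomorphically, with
\begin{equation}\label{eq:holo}
|\Gamma(f+\zeta h)|\le e\,\Gamma(f),\qquad|\zeta|<2\varrho_0.
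\end{equation}
Taking $h$ constant in the formula for the derivative gives
\begin{equation}\label{eq:slope}
\frac1{pM}\le-\frac{\mathrm d}{\mathrm dy}\ln\Gamma(f-y)\le\frac Mp,\qquad y\in\mathbb R.
\end{equation}
Let $y(f)$ be the solution of $\Gamma(f-y)=1$. Then $|y(0)|\le C$ and, by monotonicity, $|y(f)-y(0)|\le\|f\|_\infty$.

By Lemma \ref{lem:root}, the derivative of $\Gamma$ at the constant function $-y(0)$ in a direction $h$ is $c_*\int h\varpi\dd t$. Here $c_*\ge1/(pM)$, and $\varpi$ is a deterministic probability density. It is a mixture of probability densities proportional to $e^{p(L+s)\gamma}Z^p$, with $s=s_Z(-y(0))$ and $V\le\bar v$. Since $0\le L+s\le2L$ and $\gamma$ is Lipschitz, we have $\int e^{p(L+s)(\gamma-\max\gamma)}\dd t\ge cL^{-d}$. Therefore
\begin{equation}\label{eq:varpi}
\|\varpi\|_\infty\le CL^de^{2p\bar v}=n^{o(1)}.
\end{equation}
Take $h=f-y(f)+y(0)$, so that $\Gamma(-y(0)+h)=\Gamma(-y(0))=1$ and $\|h\|_\infty\le2\|f\|_\infty$. Cauchy's estimates and \eqref{eq:holo} bound the second-order remainder of $\Gamma$ by $C\|h\|_\infty^2$. Hence, for $\|f\|_\infty\le\varrho_0/2$,
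\begin{equation}\label{eq:lin}
y(f)-y(0)=\int f\varpi\dd t+O(\|f\|_\infty^2).
\end{equation}

We next show that
\begin{equation}\label{eq:true}
p\ln x_q=\ln S_0+y(0)+O(n^{-r}).
\end{equation}
Let $|y-y(0)|\le1$. We have $\|Y^0\|_p^p=S_0\int e^{p(E-L)\gamma}Z^p\dd\nu_0$. Thus $\|Y^0\|_p^p>S_0e^y$ if and only if $E>L+s_Z(-y)$, and
\[
\PP'(\|Y^0\|_p^p>S_0e^y)=q\,\Gamma(-y).
\]
Both $|Y|$ and $Y^0$ are at most $\cR^\gamma(e^V+M)$. Hence each of the events $\|Y\|_p^p>S_0e^y$ and $\|Y^0\|_p^p>S_0e^y$ implies $E\ge L-MV-C$. By \eqref{eq:trunc}, the part of the first event on which $V>\bar v$ has probability at most $Cqn^{-10}$. If $V\le\bar v$ and $E\ge L-MV-C$, then $\|\Xi/Z\|_\infty=\tilde O(n^{-\beta})$, which is at most $n^{-r}$. With \eqref{eq:slope}, we obtain
\[
\PP(\|Y\|_p^p>S_0e^y)=q\,\Gamma(-y)\bigl(1+O(n^{-r})\bigr),\qquad|y-y(0)|\le1/2.
\]
Another application of \eqref{eq:slope} gives \eqref{eq:true}.

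\paragraph{Step 3: the corrected Riemann sums.}
Condition on the curves used for $\hat\gamma$, and assume \eqref{eq:g}. Put
\[
f=p(L-\ell)g-\ln(S/S_0),\qquad G(y)=\Gamma(f-y).
\]
Then $\|f\|_\infty\le2pL\|g\|_\infty\to0$. We claim that
\begin{equation}\label{eq:G}
\sup_{|y|\le\ln u}\EE'|\hat G(y)-G(y)|\le e_n.
\end{equation}

Fix $|y|\le\ln u$ and drop the index $i$. Let $W^0$ and $\mu^0$ be defined like $W$ and $\mu$, with $Y^0$ in place of $Y$. Then $\mu^0=\int e^{p(E-\ell)\gamma+f}Z^p\dd\nu_0$, and hence $\PP'(\ln\mu^0>y+w)=e^{-\ell}G(y+w)$ for $|w|\le1$.

Call a quantity \emph{negligible} if it is $O(\exp(-cu\ln^2u))$. Since $u=m$ or $u=N$, and since $u=N$ when $\theta\le0$, a negligible quantity is at most $e_n$. It remains negligible after multiplication by $e^{o(u)}$. Define
\[
\psi_0(x)=\int_{-\varrho_0}^{\varrho_0}K(w)\one\{x>w\}\dd w.
\]
By \eqref{eq:slope}, $G(y)\le u^C$. Lemma \ref{lem:kernel} and \eqref{eq:holo} therefore give
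\begin{equation}\label{eq:smooth}
e^\ell\,\EE'\psi_0(\ln\mu^0-y)=\int_{-\varrho_0}^{\varrho_0}K(w)G(y+w)\dd w=G(y)+\text{negligible}.
\end{equation}
Clearly $|\psi_0|\le\omega$, and $\psi_0(x)=0$ for $x\le-1$. By Lemma \ref{lem:kernel} with $F\equiv1$, the difference $\psi_0(x)-1$ is negligible for $x\ge1$. Since $K$ is even and is negligible on the real line outside $[-\varrho_0,\varrho_0]$, the difference $\psi-\psi_0$ is negligible on $[-3,3]$.

For complex $w$ we have $|K(w)|\le(\omega/\pi)\exp(\omega|\operatorname{Im}w|+\omega|\operatorname{Im}w|^2)$. Also $|\log(1+z)|\le2\varrho$ for $|z|\le\varrho$. Cauchy's estimates thus give, for real $|x|\le2$,
\begin{equation}\label{eq:coef}
|c_l(x)|\le B\varrho^{-l},\qquad B=2\omega e^{4\omega\varrho}=e^{o(u)}.
\end{equation}
Because of the clipping, $|I(y)|\le2B$ always holds.

Let $\bar I$ be the conditional expectation of $I(y)$ given $(\cR,Z,\Xi)$. We compare $\bar I$ with $\psi_0(\ln\mu^0-y)$. Set
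\[
\mathcal A=\{E-\ell\ge-2M(V+\ln u)\},\qquad v=u^\tau\ln^2u.
\]
Outside $\mathcal A$, both $W$ and $W^0$ are at most $Cu^{-2}$ everywhere. There $I(y)=0=\psi_0(\ln\mu^0-y)$. By independence,
\begin{equation}\label{eq:A}
e^\ell\,\PP'(\mathcal A)\le u^{2M}\EE'e^{2MV}\le u^C.
\end{equation}
By \eqref{eq:V}, $\PP(V>v)$ is negligible. The same computation and the Cauchy--Schwarz inequality show that $e^\ell\,\PP'(\mathcal A\cap\{V>v\})$ is negligible. Curves in this event thus make a negligible contribution to the bias of $\hat G(y)$.

It remains to consider $\mathcal A\cap\{V\le v\}$. On this event $E\ge\ell-o(N)$, so that $\|\Xi/Z\|_\infty=\tilde O(n^{-r})$. Hence
\begin{equation}\label{eq:W}
\ln W=\ln W^0+\tilde O(n^{-r}),\qquad\ln W^0=p(E-\ell)\gamma+p\ln Z-p\ell g.
\end{equation}
If $E-\ell>4Mv$, then $\ln W$ and $\ln W^0$ exceed $\ln u+3$ everywhere. In this case $I(y)=1$, which differs negligibly from $\psi_0(\ln\mu^0-y)$.

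Otherwise $|E-\ell|\le4Mv$, and $p(E-\ell)\gamma+p\ln Z$ has H\"older norm at most $Cv$. Let $\delta=u^\tau m^{-H/d}$. If $\theta>0$, then $\delta\le m^{-\theta}\le u^{-\theta}$. If $\theta\le0$, then $u=N$ and $\delta\le u^{-\varepsilon_0H/d}$. In both cases $\delta\le u^{-c}$, and \eqref{eq:W} gives
\[
\sup_t\Bigl|\frac{W(t)}{W([t])}-1\Bigr|\le\delta':=C\bigl(\delta\ln^3u+n^{-c}\bigr),\qquad
\frac{\delta'}{\varrho}\le\max(\delta,n^{-c})^{1-o(1)}\le\frac12 .
\]
Thus the clipping is inactive, $|\mu/\tilde\mu-1|\le\delta'$, and $|\ln\mu^0-\ln\tilde\mu|\le1$. If $|\ln\tilde\mu-y|>2$, it follows again that $I(y)-\psi_0(\ln\mu^0-y)$ is negligible. If $|\ln\tilde\mu-y|\le2$, then conditional independence of the random points gives
\[
\bar I=\sum_{l=0}^{m_1}c_l(\ln\tilde\mu-y)\Bigl(\frac\mu{\tilde\mu}-1\Bigr)^l.
\]
The full series sums to $\psi(\ln\mu-y)$. By \eqref{eq:coef}, \eqref{eq:W} and $|\psi'|\le\omega$ on the real line,
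\[
|\bar I-\psi_0(\ln\mu^0-y)|\le2B(\delta'/\varrho)^{m_1+1}+\tilde O(n^{-r})+\text{negligible}.
\]
Since $m_1=(1-o(1))m$ and $u\le m$, we have
\[
u^CB(\delta'/\varrho)^{m_1+1}\le\max(\delta,n^{-c})^{(1-o(1))m}\le e_n.
\]
The last inequality uses $\delta\le m^{-\theta}$ if $\theta>0$. If $\theta\le0$, it uses $\delta\le N^{-c}$ and $m\ge N$.

Combining these cases with \eqref{eq:smooth} and \eqref{eq:A} yields $|\EE'\hat G(y)-G(y)|\le e_n$. The variance of $\hat G(y)$ is at most
\[
\frac{e^{2\ell}}{n_2}\,4B^2\,\PP'(\mathcal A)=\tilde O(e^\ell/n)=\tilde O(n^{-2r}).
\]
This proves \eqref{eq:G}.

\paragraph{Step 4: conclusion.}
We have $|y(f)|\le C<\ln u$. Hence the formula for $\hat y$ in \eqref{eq:est} returns $y(f)$ when $\hat G$ is replaced by $G$. The two indicators in this formula can differ only if $|\hat G(y)-G(y)|\ge|G(y)-1|$. By \eqref{eq:slope}, $|G(y)-1|\ge c\min(1,|y-y(f)|)$. Under the conditioning of Step 3, Markov's inequality and \eqref{eq:G} give
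\[
\EE'|\hat y-y(f)|\le\int_{-\ln u}^{\ln u}\min\Bigl(1,\frac{e_n}{|G(y)-1|}\Bigr)\dd y\le Ce_n\bigl(\ln u+\ln(1/e_n)\bigr).
\]
The right-hand side is again of the form $e_n$.

Now $p\ln\hat x_q=\ln S+\hat y$ and $y(f)=y(p(L-\ell)g)-\ln(S/S_0)$. By \eqref{eq:g}, \eqref{eq:lin} and \eqref{eq:true}, uniformly over $\cP$,
\begin{equation}\label{eq:exp}
\ln\frac{\hat x_q}{x_q}=(L-\ell)\sum_ba_b\xi_b+O_{\PP'}\bigl(n^{o(1)}\eta_n+e_n\bigr),\qquad a_b=\gamma_b\int\phi_b\varpi\dd t.
\end{equation}
The leading term has mean zero and variance
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac{(L-\ell)^2}{j}\sum_ba_b^2 .
\end{equation}
By \eqref{eq:interp} and \eqref{eq:varpi}, we have $a_b=\tilde O(1/J)$ and $\sum_ba_b/\gamma_b=1$. The latter gives $\sum_ba_b^2\ge1/(M^2J)$. Since $Jj\asymp k$, it follows that $ck^{-1/2}\le\sigma_n\le n^{o(1)}k^{-1/2}$.

For $\kappa=2r$ we have $k^{-1/2}=n^{-r}$, and Part 1 follows from \eqref{eq:exp}. Under the assumptions of Part 2, both $\eta_n$ and $e_n$ are $O(k^{-1/2-c})$. The remainder in \eqref{eq:exp} is then $o_{\PP'}(\sigma_n)$. The leading term is distributed as a weighted sum of $Jj$ i.i.d.\ centered exponential variables, each of which contributes at most a fraction $1/j$ of the variance. Lindeberg's theorem and the delta method give Part 2. \qed

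\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:norm}}
\label{app:lower}

We use the two-point method. Suppose that the values of $\ln x_q$ under two laws in $\cP$ differ by at least $2x$. Suppose also that, for every admissible procedure, the total variation distance between the laws of the observations is less than $1/2$. Then the minimax error is at least $x$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Err_n^{\rm full}\le\Err_n(m)$ for every $m$, all upper bounds follow from Part 1 of Theorem \ref{thm:upper}. We prove the lower bounds in three steps.

\paragraph{Step 1: fully observed curves.}
Let $\epsilon=n^{-r}/N$ and $h(s)=\epsilon\chi(s-\ell)$. Compare the constant curves $Y\equiv e^E$ and $Y\equiv e^{E+h(E)}$. The second has $\gamma\equiv1$, $Z\equiv e^\epsilon$ and
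\[
|\Xi|\le2\epsilon\one\{E\le\ell+1\}\le Me^{-\beta E}.
\]
Thus both laws belong to $\cP$. Since $n\epsilon^2e^{-\ell}=N^{-2}$, Lemma \ref{lem:hellinger} applies with $\Lambda(s)=s$. The values of $\ln x_q$ differ by $h(L)=\epsilon$. Hence
\[
\Err_n(m)\ge\Err_n^{\rm full}\ge\frac{n^{-r}}{2N}.
\]

\paragraph{Step 2: a parity construction.}
Let $\Xi=0$, and fix a constant $\gamma\in[1/M,M]$ for which $a=1/(p\gamma)$ is not an integer. Fix a Lipschitz function on $[0,1]^d$ that takes values in $[0,1]$, vanishes on the boundary, and equals one on a set of volume at least $1/2$. Divide $[0,1]^d$ into $Q\ge m$ equal cubes. For $\eta>0$ and a set $A$ of cubes, let $\ln Z_A$ be $\eta$ times a rescaled copy of the fixed function on each cube in $A$, and zero elsewhere. Then
\begin{equation}\label{eq:bump}
\|\ln Z_A\|_{C^H}\le C_0\eta Q^{H/d},\qquad\|Z_A\|_p^p=1+\vartheta|A|,\qquad\vartheta\ge\frac{e^{\eta}-1}{2Q},
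\end{equation}
where $\vartheta$ does not depend on $A$.

Let $1\le D\le Q$, and let $x_0\ge1$ satisfy
\begin{equation}\label{eq:x0}
C_0\eta Q^{H/d}\le Mx_0^\tau.
\end{equation}
For $\iota\in\{0,1\}$, define a law $P_\iota$ by taking $Z=Z_A$ with the following random set $A$. With probability $1-e^{-x_0}$, let $A=\emptyset$. Otherwise, call the curve marked, choose a set $\mathcal D$ of $D$ cubes uniformly, and choose $A$ uniformly among the subsets of $\mathcal D$ with $|A|\equiv\iota\pmod2$. The probability in \eqref{eq:V} is zero for $x\ge x_0$ and at most $e^{-x_0}$ for $x<x_0$. Thus $P_0,P_1\in\cP$.

We first separate the quantiles. Let $b_\iota$ be the expectation of $(1+\vartheta|A|)^a$ under $P_\iota$, so that $1\le b_\iota\le e^{\eta/\gamma}$. We have $P_\iota(\|Y\|_p>x)=b_\iota x^{-1/\gamma}$ for $x\ge e^\eta$. Hence the quantile is $x_q^{(\iota)}=(b_\iota/q)^\gamma$, provided that $\eta\le\gamma N$. This will hold in all our choices. By the mean value theorem for finite differences,
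\begin{align*}
|b_0-b_1|&=e^{-x_0}2^{1-D}\Bigl|\sum_{l=0}^D(-1)^l\binom Dl(1+l\vartheta)^a\Bigr|\\
&\ge e^{-x_0}2^{1-D}\Bigl(\frac{\vartheta}{1+D\vartheta}\Bigr)^D\prod_{l=0}^{D-1}|a-l|.
\end{align*}
Since $a$ is not an integer, $|a-l|\ge c(l+1)$ for all $l\ge0$. The product is thus at least $(cD)^D$, and
\begin{equation}\label{eq:gap}
\bigl|\ln x_q^{(0)}-\ln x_q^{(1)}\bigr|\ge\gamma\, e^{-\eta/\gamma-x_0}\bigl(c\min(1,D\vartheta)\bigr)^D.
\end{equation}

We next bound the information available to an $m$-point procedure. Reveal in advance all the variables $\cR_i$ and which curves are marked. Whenever a marked curve $i$ is evaluated, reveal whether the cube containing the point belongs to $\mathcal D_i$ and whether it belongs to $A_i$. These data determine the requested values. Given $\mathcal D_i$, the indicators of $A_i$ on any $D-1$ cubes of $\mathcal D_i$ are independent fair coin tosses under both laws. The two runs of the procedure can therefore be coupled so that they agree unless all cubes of some $\mathcal D_i$ are visited.

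Given the past, the unvisited cubes of $\mathcal D_i$ form a uniformly chosen subset, of the appropriate size, of the cubes not yet visited on curve $i$. Thus the hits occur as in sampling without replacement, whatever the strategy. The total variation distance is consequently at most
\begin{equation}\label{eq:tv}
n\binom mD\Big/\binom QD\le n(m/Q)^D,
\end{equation}
and it is zero if $D>m$.

\paragraph{Step 3: choice of the parameters.}
First take $D=x_0=m+1$, $Q=\lceil D^{1/d}\rceil^d\le2^dD$ and $\eta=c_1D^{-\max(\theta,0)}$. Condition \eqref{eq:x0} holds if $c_1\in(0,1)$ is small enough, and $D\vartheta\ge2^{-d-1}\eta$. The total variation distance is zero, so \eqref{eq:gap} gives
\[
\Err_n(m)\ge\bigl(c\,(m+1)^{-\max(\theta,0)}\bigr)^{m+1}.
\]
Together with Step 1, this proves the lower bound in Part 2. It also proves Part 4, and the second claim of Part 3 when $\theta=0$.

Finally, let $\theta<0$ and $m\le N^{\tau d/H-\varepsilon}$. By decreasing $\varepsilon$, we may assume that $\tau d/H-\varepsilon>1$. Take a $d$th power $Q\asymp N^{\tau d/H-\varepsilon/2}$, and let
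\[
D=\lceil N/\sqrt{\ln N}\rceil,\qquad\eta=\ln(4Q),\qquad x_0=(C_0\eta Q^{H/d})^{1/\tau}.
\]
Then $D\le Q$, $\vartheta\ge1$, and \eqref{eq:x0} holds. Moreover, $D$, $\eta$ and $x_0$ are all $o(N)$. The right-hand side of \eqref{eq:gap} is therefore $n^{-o(1)}$. The bound \eqref{eq:tv} is at most $n(CN^{-\varepsilon/2})^D\to0$. This completes the proof of Part 3.
\end{proof}

\paragraph{Details related to Remark \ref{rem:grid}.}
In \eqref{eq:bump}, take $2m\le Q\le Cm$ and $\eta=c_1Q^{-H/d}$ with $c_1$ small. Let $A$ consist of the cubes whose interior contains no evaluation point, so that $|A|\ge Q/2$. The deterministic shapes $Z_\emptyset$ and $Z_A$ produce identical observations. Their values of $\ln x_q$ differ by $p^{-1}\ln(1+\vartheta|A|)\ge cm^{-H/d}$.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Let $t^{(1)}$ be the first coordinate of $t$, and set $\gamma(t)=1+\beta-\beta t^{(1)}/p$. The first law is that of $Y=\cR^\gamma$. For this law, $\ln\|Y\|_p=\Lambda(E)$ with
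\[
\Lambda(s)=\frac1p\ln\int e^{ps\gamma(t)}\dd t .
\]
The derivative $\Lambda'$ is a weighted mean of $\gamma$, and $\Lambda''/p$ is the corresponding variance. Hence $\Lambda$ satisfies the assumptions of Lemma \ref{lem:hellinger}.

Put $b=r_0N^2$. Note that $\ell=(1-2r)N$ and $r_0=\max_{x\ge1-2r}x(1-x)/2$. It follows that
\begin{equation}\label{eq:b}
b\ge\beta\ell^2\qquad\text{and}\qquad2b/s+s\ge N\quad\text{for }s\ge\ell.
\end{equation}
Let $w(x)=N^{-3}J_0(2\sqrt{bx})$, where $J_0$ is the Bessel function of the first kind. The standard bounds $|J_0(x)|\le1$ and $|J_0'(x)|\le x/2$ give $|w|\le N^{-3}$ and $|w'|\le N^{-1}$. Integrating the power series of $J_0$ term by term gives
\[
\int_0^\infty e^{-sx}w(x)\dd x=\frac{e^{-b/s}}{N^3s},\qquad s>0.
\]
Let $Z(t)=(1+w(\beta t^{(1)}))^{1/p}$. Then $\|\ln Z\|_{C^H}\to0$ and $\ln\|\cR^\gamma Z\|_p=\Lambda(E)+h_0(E)$, where $h_0=p^{-1}\ln(1+F)$ and
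\begin{equation}\label{eq:F}
F(s)=\frac{\int_0^\beta e^{-sx}w(x)\dd x}{\int_0^\beta e^{-sx}\dd x}
=\frac{N^{-3}e^{-b/s}-s\int_\beta^\infty e^{-sx}w(x)\dd x}{1-e^{-\beta s}}.
\end{equation}
The first expression shows that $|F|+|F'|\le CN^{-3}$. For $s\ge1$, the term $s\int_\beta^\infty e^{-sx}w(x)\dd x$ and its derivative are $O(N^{-3}e^{-\beta s})$. Therefore
\begin{equation}\label{eq:h0}
|h_0(s)|+|h_0'(s)|\le CN^{-1}\bigl(e^{-b/s}+e^{-\beta s}\bigr),\qquad s>0.
\end{equation}

Set $h(s)=\chi(s-\ell)h_0(s)$. The second law is that of
\[
Y=\cR^\gamma Z\,e^{h(E)-h_0(E)},
\]
for which $\ln\|Y\|_p=\Lambda(E)+h(E)$. Its remainder $\Xi=Z(e^{h(E)-h_0(E)}-1)$ vanishes for $E\ge\ell+1$. For $0<s\le\ell+1$, the first inequality in \eqref{eq:b} gives $b/s\ge\beta(2\ell-s)\ge\beta(s-2)$. By \eqref{eq:h0}, $\|\Xi\|_\infty\le CN^{-1}e^{-\beta E}$. Thus both laws belong to $\cP$.

By \eqref{eq:h0}, the second inequality in \eqref{eq:b}, and $ne^{-(1+2\beta)\ell}=1$,
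\[
n\int_0^\infty(h^2+h'^2)e^{-s}\dd s\le\frac{Cn}{N^2}\int_\ell^\infty\bigl(e^{-2b/s-s}+e^{-(1+2\beta)s}\bigr)\dd s\le\frac CN.
\]
Here we split the first integral at $s=N$. By Lemma \ref{lem:hellinger}, the total variation distance between the two samples of norms tends to zero.

The function $\Lambda+h$ is increasing, so the values of $\ln x_q$ differ by $h(L)=h_0(L)$. We have $b/L\le r_0N$, $\beta L\ge\beta N$ and $r_0<\beta$. Hence \eqref{eq:F} gives
\[
h_0(L)\ge cN^{-3}\bigl(e^{-b/L}-e^{-\beta L}\bigr)\ge\frac c2N^{-3}n^{-r_0N/L}.
\]
This completes the proof.
\end{proof}

\end{document}
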